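# When "Ignoring Delete Lists" Must Work: Short Chains, Low Cliffs, and a Decision Procedure for Monadic Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoffmann (2005) proved, one domain at a time, that twelve planning benchmarks have constantly bounded exit distance under the optimal relaxed plan heuristic $h^+$. He asked for general, and ideally automatic, ways of obtaining such results.

We prove that in unit-cost STRIPS, a state from which the goal is reachable can have a large exit distance for only two reasons. One is a long *chain*: a simple path in the graph that joins facts occurring in a common action. The other is a high *cliff*: a single transition that raises $h^+$ by a large amount. Each reason can occur without the other. We also prove a constant bound for certain layered tasks in which lost facts can be recovered.

For *monadic* domains, whose predicates have at most one argument, with a Presburger-definable set of instances, we give an algorithm that decides whether the exit distance is bounded across all solvable instances. With one static binary predicate the question becomes undecidable. Our bounds are not explicit, and the bound in terms of chains and cliffs cannot be primitive recursive.

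## 1. Introduction

Since HSP (Bonet & Geffner, 2001) and FF (Hoffmann & Nebel, 2001), ignoring delete lists has been a main source of search guidance in planning. Hoffmann (2005) explained its success by examining the search surface under $h^+$ in 30 benchmark domains. The bottom row of his taxonomy holds the domains in which every local minimum and every bench can be left within a constant number of steps. There, enforced hill-climbing with $h^+$ evaluates only polynomially many states. Twelve domains are in that row, nine of them written in STRIPS.

His proofs rest on knowing what optimal plans and optimal relaxed plans look like in each domain. He regarded the need to repeat this work for every new domain as the main weakness of the investigation. The strongest later result that we know of is also his (Hoffmann, 2011). It excludes local minima, and bounds the exit distance, when dependencies between variables are acyclic and the relevant transitions are invertible. That criterion is sufficient but not necessary. Its task-wide version succeeds in Logistics, Miconic-STRIPS, Movie, and Simple-Tsp.

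We obtain the following results, all for unit-cost STRIPS.

1. **Arbitrary tasks.** The exit distance of a state from which the goal is reachable is bounded by a function of the task's longest chain and highest cliff (Theorem 1). Cyclic dependencies, irreversible actions, and local minima are all allowed. Among dead-end free tasks with cliff height at most 1, a class of interaction graphs guarantees a constant bound *if and only if* its chains are bounded (Corollary 2).

2. **Layered tasks.** If lost facts can be recovered, it suffices to bound action size and the depth of the causal hierarchy, and to require short chains or small diameter in each strongly connected part (Theorem 2).

3. **Monadic domains.** Given the operators and a Presburger description of the instances, membership in the bottom row is decidable (Theorem 3), and so is the dead end class (Proposition 1). In the absence of unrecognized dead ends, the exit distance is either bounded, or at least linear in the number of objects on infinitely many instances. Without dead ends, and with bounded cliffs, it is always bounded (Corollary 1).

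Together, these results give constant bounds for eight of the nine STRIPS domains in the bottom row, with no domain-specific reasoning about optimal relaxed plans. For Zenotravel we need at least two cities and a bounded number of fuel levels. Tireworld is not covered.

Several of our tools come from elsewhere. Bounding chains is the same as bounding treedepth (Nešetřil & Ossona de Mendez, 2012), and such graphs are well-quasi-ordered (Ding, 1992). Aschenbrenner and Hemmecke (2007) use a related ordering to obtain finiteness theorems for test sets of tree-structured integer programs. Wrochna (2018) proves a treedepth dichotomy for reconfiguration, and Bäckström, Jonsson, and Ordyniak (2018) use similar parameters for the complexity of acyclic planning. Counting identical objects with a Petri net follows German and Sistla (1992). What is new here is the control over $h^+$, whose optimal relaxed plans may have little to do with any real plan.

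Section 2 fixes notation and Section 3 proves the core lemmas. Section 4 contains the structure theorems, Section 5 the decision procedure, and Section 6 the counter-examples. Section 7 discusses what remains open. The benchmarks are treated in Appendix A.

## 2. Background

### 2.1 Planning Framework

A STRIPS task $(A,I,G)$ is defined over a finite set of facts. An action $a$ consists of fact sets $pre(a)$, $add(a)$, and $del(a)$, the last two being disjoint and not both empty. It *mentions* the facts in these three sets and *changes* those in the last two. It is applicable in $s\supseteq pre(a)$, and leads to $(s\cup add(a))\setminus del(a)$. A sequence applicable in $s$ is applicable in any superset of $s$, and leads there to a superset of its result.

A *relaxed* sequence is executed without deleting anything. We write $R(s)$ for the set of facts that relaxed sequences can achieve from $s$. The length of a shortest relaxed plan for $s$ is $h^+(s)$, which is $\infty$ if there is none. For every transition from $s$ to $s'$,

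$$R(s')\subseteq R(s)\qquad\text{and}\qquad h^+(s)\le h^+(s')+1 .$$

### 2.2 Local Search Topology

A reachable state is a *dead end* if it has no plan. The dead end is *unrecognized* if its $h^+$ value is finite.

Let $0<h^+(s)<\infty$. The *exit distance* $ed(s)$ is the distance from $s$ to the nearest state that has the same value and a successor of smaller value. Since $h^+$ falls by at most one per step, $ed(s)+1$ is the distance from $s$ to the nearest state of smaller value.

A domain has *bounded exit distance* if one constant bounds $ed(s)$ for all such reachable states in all its solvable instances. This is the bottom row of Hoffmann's taxonomy.

### 2.3 Chains and Cliffs

The *interaction graph* of a set of actions joins two facts if some action mentions both. The *chain length* is the largest number of facts on a simple path in this graph. We will often use the following observation.

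> (†) If removing $m$ facts leaves chain length at most $c$, then the original chain length is at most $m+(m+1)c$.

In Gripper, for example, removing the two robot positions and the two "hand is free" facts leaves a separate group of four facts for each ball. So the chain length is at most 24, however many balls there are.

The *cliff height* of a task is the least $J\in\mathbf N\cup\{\infty\}$ such that $h^+(s')\le h^+(s)+J$ for all transitions from reachable states. It is at most 1 in an undirected state space. It is also at most 1 if every action is "at least invertible" or has "no relevant delete effects" in the sense of Hoffmann (2005). In the first case one action restores what was deleted. In the second, no other action and no goal needs it.

## 3. Some Core Lemmas

Throughout, we assume $k\ge2$ and put $e=k^k$. We first show that single facts are cheap in the relaxation.

**Lemma 1** *Given actions of chain length at most $k$, a fact set $s$, and $p\in R(s)$. Then a relaxed sequence of at most $e$ actions achieves $p$ from $s$.*

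**Proof:** Take any relaxed sequence achieving $p$. Keep the first achiever of $p$, the first achievers of its preconditions, and so on, stopping at facts in $s$. Each step from a fact to a precondition of its first achiever follows an edge of the interaction graph and moves strictly back in time. So the recursion has depth at most $k$. The facts mentioned by an action form a clique, so there are at most $k$ of them. We keep at most $1+k+\dots+k^{k-1}\le e$ actions. $\square$

A *fact tree of depth $k$* is a rooted tree $T$ whose nodes are the facts and an artificial root, such that:

- each root-leaf path contains at most $k$ facts, and
- the facts mentioned by any one action lie on a common root-leaf path.

Actions of chain length at most $k$ have such a tree. Take a depth-first search forest of the interaction graph, in which every edge joins a node to one of its ancestors, and add a root.

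We write $T_v$ for the subtree rooted at $v$. The *anchor* of an action is the deepest fact it mentions. Its *shape* is the triple of sets of depths occurring in its three lists. Anchor and shape determine the lists.

An *embedding* of labelled rooted trees is an injective map that preserves the root, parents, and labels. Recall that a quasi-order is a *well-quasi-order* if every infinite sequence has an infinite non-decreasing subsequence. Higman's (1952) lemma says that finite sequences over a well-quasi-order are well-quasi-ordered, where one sequence is below another if it is pointwise below a subsequence of it.

**Lemma 2** *Given a set $\mathcal C$ of rooted trees of bounded height, labelled from a finite set. Then there is a finite $\mathcal C_0\subseteq\mathcal C$ such that every member of $\mathcal C$ has a member of $\mathcal C_0$ embedded in it.*

**Proof:** A tree is a root label together with a sequence of lower trees. By Higman's lemma and induction on the height, embedding is a well-quasi-order. If $\mathcal C_0$ did not exist, we could choose an infinite sequence in $\mathcal C$ in which no tree embeds into a later one. $\square$

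The next lemma is the heart of the matter. Every solvable task with a shallow fact tree has a part that can be solved quickly on its own, and whose contact with the remaining work is small compared to the work it contains. Work is measured by a weight function $w$, extended to sets by summation.

**Lemma 3** *For all $k$ and $K\ge1$ there is a number $L(k,K)$ with the following property. Given a solvable task $(A,s,G)$, a fact tree $T$ of depth $k$ for it, and $w:T\to\{0,\dots,k\}$ with $w(T)>0$. Then there are a set $X\subseteq T$, closed under taking parents, and a sequence $\pi$ of at most $L(k,K)$ actions anchored in $X$, such that:*

1. *$\pi$ is applicable in $s$, achieves $G\cap X$, and changes no fact outside $X$;*
2. *$w(X)>0$;*
3. *the boundary $B=\{v\in X\mid w(T_v\setminus X)>0\}$ satisfies $K|B|\le(k+1)\,w(X)$.*

**Proof:** Label each node $v$ with whether $v\in s$, whether $v\in G$, the set of shapes of the actions anchored at $v$, the weight $w(v)$, and $\min(K,w(T_v))$. There are finitely many labels, and the labelled tree determines the task.

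Let $\mathcal C$ consist of all labelled trees that arise from data satisfying the prerequisites. Fix a plan for each member of the finite set $\mathcal C_0$ from Lemma 2. Let $L(k,K)$ be the largest of their lengths.

Now embed some $T'\in\mathcal C_0$ into $T$, and let $X$ be the image. Replace each action in the plan for $T'$ by the action of the same shape at the image of its anchor. The embedding preserves ancestors, depths, and membership in the state and the goal. So the resulting sequence $\pi$ satisfies (1). The root labels agree, so $w(X)=w(T')>0$.

Let $v$ be the image of $v'$. Then $w(X\cap T_v)=w(T'_{v'})$. If this number is below $K$, the labels show that it equals $w(T_v)$, and so $v\notin B$. Hence $w(X\cap T_v)\ge K$ for every $v\in B$. Summing over $B$ gives (3), because each node lies in at most $k+1$ subtrees. $\square$

We use the lemma in two ways.

- **One missing goal.** If $G\setminus s=\{p\}$, give weight 1 to $p$ and 0 to all other nodes. Then $p\in X$, so $\pi$ is a plan of length at most $L(k,1)$.
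- **A small boundary.** For any natural number $c$, the choice $K=(k+1)c+1$ gives $c|B|<w(X)$.

A *branch* is a subtree $C=T_v$ of positive weight such that $v\notin X$ and the parent of $v$ is in $X$. Let $anc(C)$ be the set of proper ancestors of $v$. Then $anc(C)\subseteq B$. Actions anchored in $C$ mention only facts of $C\cup anc(C)$, and no other action mentions a fact of $C$.

## 4. Structure and Exit Distance

### 4.1 Arbitrary Tasks

**Theorem 1** *For all natural numbers $k$ and $J$ there is a number $d(k,J)$ with the following property. Given a STRIPS task of chain length at most $k$ and cliff height at most $J$. Then every reachable non-goal state $s$ that is not a dead end has $ed(s)\le d(k,J)$.*

The idea is to solve the part $X$ for real. This saves the relaxed plan $w(X)$ actions, and does damage only at the boundary. The difficulty is that a boundary fact may be lost for good while arbitrarily many branches depend on it. We bound the effect of such a loss by the cliff height at the step where it happens.

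**Proof:** Fix a fact tree of depth $k$ and an optimal relaxed plan $P$ for $s$. Let $w(v)$ be the number of actions of $P$ anchored at $v$. Each of them adds a new fact on the path from the root to $v$, so $w(v)\le k$. Put

$$c=J+1+(2k+3)e .$$

Apply Lemma 3 to $(A,s,G)$, obtaining $X$, $B$, and $\pi$ with $c|B|<w(X)$. Let $s=u_0,\dots,u_\ell$ be the states along $\pi$, and put $R_i=R(u_i)$. All values $h^+(u_i)$ are finite because $J$ is. It suffices to prove $h^+(u_\ell)<h^+(s)$.

For a branch $C$, let $g_i(C)$ be the length of a shortest relaxed sequence of actions anchored in $C$ that achieves $G\cap C$ from

$$(s\cap C)\cup(R_i\cap anc(C)).$$

Since $u_i\cap C=s\cap C$, the actions anchored in $C$ in any relaxed plan for $u_i$ form such a sequence. So that plan contains at least $g_i(C)$ of them. In particular,

$$\sum_C g_0(C)\le h^+(s)-w(X).\tag{1}$$

A goal fact outside $X$ and outside all branches lies in a subtree of weight zero. It is not added by $P$, so it holds in $s$ and in $u_\ell$. The goals in $X$ also hold in $u_\ell$. We thus get a relaxed plan for $u_\ell$ by achieving $B\cap R_\ell$ with Lemma 1 and then treating each branch:

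$$h^+(u_\ell)\le e|B|+\sum_C g_\ell(C).\tag{2}$$

It remains to compare $g_\ell$ with $g_0$. Put $Z_i=B\cap(R_i\setminus R_{i+1})$. Call $C$ *affected* at step $i$ if $anc(C)$ meets $Z_i$. For unaffected branches, $g_{i+1}(C)=g_i(C)$. Let $N_i$ be the union of $anc(C)$ over the affected branches. Form a relaxed sequence from $u_i$ in four parts:

- the action leading to $u_{i+1}$;
- at most $e|N_i|$ actions achieving $N_i\cap R_i$;
- for each affected $C$, a sequence of $g_i(C)$ actions achieving $G\cap C$;
- an optimal relaxed plan for $u_{i+1}$, with the actions anchored in affected branches struck out.

The actions left in the last part mention no fact of an affected branch. Anything that the struck actions added outside those branches lies in $N_i\cap R_{i+1}$, and is supplied by the second part. So the sequence is a relaxed plan for $u_i$. Its length is at least $h^+(u_i)$, which gives

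$$\sum_C\bigl(g_{i+1}(C)-g_i(C)\bigr)\le h^+(u_{i+1})-h^+(u_i)+1+e|N_i|\le J+1+e|N_i| .$$

The sets $Z_i$ are disjoint, so at most $|B|$ steps affect any branch. For each $v\in N_i$, choose $z\in Z_i$ on a common root-leaf path with $v$. The pair $(v,z)$ determines $i$, and $B$ contains at most $2(k+1)|B|$ ordered pairs of this kind. Hence $\sum_i|N_i|\le2(k+1)|B|$, and

$$\sum_C\bigl(g_\ell(C)-g_0(C)\bigr)\le\bigl(J+1+2(k+1)e\bigr)|B|.\tag{3}$$

Together, (1), (2), and (3) give $h^+(u_\ell)\le h^+(s)-w(X)+c|B|<h^+(s)$. $\square$

Compare this with Lemmas 3 and 4 of Hoffmann (2005). Their invertibility prerequisite already implies $J\le1$. They further require actions to be "respected by the relaxation", and certain actions to have "no relaxed-plan relevant delete effects". These were the two properties that resisted detection. When chains are short, neither is needed for a constant bound.

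### 4.2 Layered Tasks

A vehicle that can move directly between any two of $n$ locations creates a long but harmless chain. Our second theorem allows for this.

A task is *recoverable* if, for each reachable $s$ and each successor $s'$, some superset of $s$ can be reached from $s'$. A fact set is *achievable* if some reachable state contains it. An action is *usable* if its precondition is achievable. In a recoverable task, every achievable set can be achieved from every reachable state: undo the steps taken, arriving at a superset of $I$, and start afresh.

The *causal graph* has an arc from $p$ to $q$ if some action mentions $p$ and changes $q$. We call its strongly connected components *modules*. The *level* of a module, and of its facts, is the number of modules on a longest path of modules ending in it. An action changes facts of only one module $M$. It *belongs* to $M$ and has the level of $M$. Any other facts it mentions are preconditions of lower level. Its *restriction* is obtained by dropping these.

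A task is *$k$-layered* if each action mentions at most $k$ facts, all levels are at most $k$, and each module $M$ satisfies one of the following.

- **(a)** The restrictions of its actions have chain length at most $k$.
- **(b)** From each reachable state, each achievable subset of $M$ can be achieved by a sequence in which at most $k$ actions belong to $M$.

**Theorem 2** *For every $k$ there is a number $d(k)$ such that, in every solvable, recoverable, $k$-layered STRIPS task, all reachable non-goal states have exit distance at most $d(k)$.*

We first show that a module can be handled in isolation. This is the familiar argument of achieving one fact at a time along a causal hierarchy (see Chen & Giménez, 2007, 2010), with Lemma 3 applied inside the modules.

**Lemma 4** *There are $\lambda$ and $\mu$, depending only on $k$, such that the following holds for every reachable state $u$ of a recoverable $k$-layered task.*

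1. *If the restriction of a usable action of $M$ is applicable in $u$, then at most $\lambda$ steps produce exactly its effect on $M$ and lose no fact of $u\setminus M$.*
2. *Every achievable set $Y$ can be achieved in at most $\mu|Y\setminus u|$ steps.*

**Proof:** By induction on $j$, we prove (1) for modules of level at most $j$, and (2) for the case where $Y\setminus u$ has only facts of level at most $j$. The sequences will use only actions of level at most $j$. The constants $\lambda_j,\mu_j$ will be non-decreasing, starting from $\mu_0=0$.

For (1), let $M$ have level $j$. Achieve the action's precondition with at most $k\mu_{j-1}$ actions of lower level, and apply the action. At most $k^2\mu_{j-1}$ facts of lower level have been lost. The facts of $u$ of lower level form an achievable set, so we can restore them. Thus $\lambda_j=1+k\mu_{j-1}+k^2\mu_{j-1}^2$ suffices.

For (2), take $p\in Y\setminus u$, in a module $M$. The set $(Y\cap u\cap M)\cup\{p\}$ can be achieved from $u$. Keeping only the actions of $M$ shows that restrictions of usable actions achieve it from $u\cap M$. At most $L(k,1)$ of them are needed in case (a), and at most $k$ in case (b). Simulate them by (1). This gains $p$ and loses no fact of $Y$. Repeating the step, we can take $\mu_j=\lambda_j\max(k,L(k,1))$. $\square$

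**Proof:** [Theorem 2] Let $P$ be an optimal relaxed plan for $s$. Among the modules with an action in $P$, choose $M$ of maximal level. Split $P$ into the actions $P_M$ that belong to $M$ and the rest $P_0$. By the choice of $M$, no action of $P_0$ mentions a fact of $M$. So $P_0$ is applicable, as a relaxed sequence, in any superset of $s\setminus M$. It achieves $G\setminus M$ and all preconditions of $P_M$ outside $M$.

In case (b), Lemma 4 lets us achieve $(s\setminus M)\cup(G\cap M)$ within $k\lambda$ steps. There, $P_0$ is a relaxed plan, and it is shorter than $P$.

In case (a), take a fact tree of depth $k$ for the restricted actions of $M$. Let $w(v)\le k$ count the actions of $P_M$ anchored at $v$, and put $c=e+ke\mu$. The restrictions of the usable actions can achieve $G\cap M$ from $s\cap M$. Apply Lemma 3 to that task, so that $c|B|<w(X)$. Simulating $\pi$ by Lemma 4 leads, in boundedly many steps, to a state

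$$s'\supseteq(s\setminus X)\cup(G\cap X).$$

We build a relaxed plan for $s'$, starting with $P_0$. Next we achieve each $p\in B$ that is in $s$ or is added by $P_M$. By Lemma 1, applied to the restrictions of $P_M$, this takes at most $e$ actions of $P_M$ and relies on at most $ke$ facts of $s\cap M$. By Lemma 4, each of those facts can be achieved from $s'$ in at most $\mu$ steps. So each $p$ costs at most $c$.

Finally we apply the actions of $P_M$ anchored outside $X$, in their original order. Each is anchored in a branch. Its preconditions in the branch are supplied as they were in $P$, and its other preconditions have just been provided. These actions achieve all remaining goals, since actions anchored in $X$ add only facts of $X$. Hence $h^+(s')\le|P|-w(X)+c|B|<|P|$. $\square$

## 5. Deciding the Topology of Monadic Domains

A STRIPS domain is *monadic* if its predicates have at most one argument. Operators may have any number of parameters, so chains can be arbitrarily long. Fixed objects can be compiled into predicate names. The definition therefore covers any domain in which only some object types grow and no predicate has two arguments from these types.

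We make two normalizations. First, nullary facts become unary facts of one special object, marked by a static predicate. Second, parameters are instantiated with distinct objects, which we arrange by splitting each operator according to which parameters coincide. Let $r$ be the largest number of parameters and $b$ the number of predicates.

The *type* of an object is the pair of the predicate sets it has in the state and in the goal. Let $\Theta$ be the set of types. Up to renaming, a state and a goal are described by their *configuration* $x\in\mathbf N^\Theta$, which counts the objects of each type. An operator applied to a tuple of types consumes these types and produces new ones. The domain is thus a Petri net.

We assume that the initial configurations are specified by a Presburger formula, that is, a first-order formula over the integers with addition and order. We use two published results.

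- The Presburger-definable subsets of $\mathbf N^n$ are effectively the semilinear ones, the finite unions of sets $v_0+\mathbf Nv_1+\dots+\mathbf Nv_m$ (Ginsburg & Spanier, 1966).
- Petri net reachability is decidable (Mayr, 1984). By the standard reduction, this extends to semilinear sets of sources and targets.

Let $\mathcal R$ be the set of configurations reachable in solvable instances. It need not be semilinear. But *we can decide whether $\mathcal R$ meets a given Presburger set*. Start two copies of the net in the same initial configuration, and ask whether one can reach the set and the other a goal configuration.

### 5.1 Approximating $h^+$

**Lemma 5** *Given a monadic domain. Then one can compute a Presburger definition of a function $\hat h$ that is zero exactly on goal configurations and satisfies $\hat h\le h^+\le\hat h+\gamma$ for some constant $\gamma$.*

The function is an integer program in the spirit of operator counting (Pommerening, Röger, Helmert, & Bonet, 2014). It ignores whether the counted actions can be ordered. We show that ordering them costs only a constant.

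**Proof:** A *pattern* is an operator together with a type for each parameter. Types here always refer to the starting configuration $x$.

Consider the relaxed planning graph from $x$. By symmetry, objects of equal type have equal predicates in each layer. An action involves at most $r$ objects. So, by induction over the layers, these predicate sets depend only on the entries of $x$ capped at $r$. The same holds for the set $E(x)$ of patterns that eventually have an applicable instance.

Choose $\min(r,x_\theta)$ objects of each type $\theta$ as *stand-ins*. By the above, relaxed actions among the stand-ins alone give each of them all predicates that its type can obtain. This takes at most $br|\Theta|$ actions.

A *role* is a pair $(\alpha,j)$ of a pattern and a parameter position. A *history* of type $\theta$ is a sequence of roles, all at positions of type $\theta$, with the following properties for an object of that type that plays them in order:

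- it satisfies the preconditions of each role when playing it;
- it gains a new predicate from each role;
- it ends up with all its goals.

Histories have length at most $b$ and repeat no role.

For a set $E$ of patterns, let $\hat h_E(x)$ be the minimum of $\sum_\alpha z_\alpha$ over natural numbers $z_\alpha$ and $y_H$, with $z_\alpha=0$ for $\alpha\notin E$, subject to

$$\sum_{H\text{ of type }\theta}y_H=x_\theta\ \text{ for each }\theta,\qquad\sum_{H\ni(\alpha,j)}y_H\le z_\alpha\ \text{ for each role }(\alpha,j).$$

The minimum is $\infty$ if there is no solution. Put $\hat h(x)=\hat h_{E(x)}(x)$. This is effectively Presburger-definable. It is zero exactly when all histories can be empty, that is, on goal configurations. A relaxed plan yields a solution: count its patterns, and record for each object the roles in which it gains a predicate. Hence $\hat h\le h^+$.

For the other inequality, fix $E$. By Gordan's lemma, the solutions $(y,z)$ of the role inequalities are the sums of finitely many generators. Write an optimal solution as such a sum, and distribute the objects accordingly. Begin the relaxed plan by giving the stand-ins all their predicates.

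Consider a generator that is used $n\ge1$ times. It describes a fixed collection of objects with histories, and a fixed collection of occurrences of patterns. Assign each step of each object to an occurrence of its pattern, so that no occurrence gets the same role twice. We have $n$ copies of each object.

Proceed in rounds $q=1,\dots,n+b$, applying every occurrence once per round. The role assigned to step $i$ of object $o$ is played by copy $q-i$ of $o$, if $1\le q-i\le n$. All other roles are played by stand-ins.

Each copy performs its steps in order, in successive rounds, so its preconditions hold. The copies taking part in one action are distinct. The stand-ins satisfy their preconditions because the pattern is in $E(x)$. They can be chosen distinct from all other participants, because the pattern has at most $\min(r,x_\theta)$ positions of type $\theta$.

We obtain a relaxed plan. Its length exceeds $\hat h(x)$ only by the preparation of the stand-ins and by $b$ rounds per generator. There are finitely many sets $E$ and generators, so the excess is bounded. $\square$

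### 5.2 Exit Distance

**Theorem 3** *Given a monadic STRIPS domain with a Presburger-definable set of instances. Then it is decidable whether the domain has bounded exit distance. If it does not, at least one of the following holds.*

1. *Some solvable instance has an unrecognized dead end.*
2. *For some $\varepsilon>0$ and infinitely many $n$, a solvable instance with $n$ objects has a reachable state of exit distance at least $\varepsilon n$.*

The proof shows that a failure of boundedness is always visible on a single line of configurations. We use the ordering of runs due to Jančar (1990; see also Leroux, 2011).

Write $\rho\unlhd\rho'$ if the source and target of the run $\rho$ are componentwise below those of $\rho'$, and the steps of $\rho$ can be matched, in order, with steps of $\rho'$ that fire the same transitions at componentwise larger or equal configurations. By Dickson's and Higman's lemmas, this is a well-quasi-order.

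Suppose $\rho\unlhd\rho'$, where $\rho$ visits $x_0,\dots,x_m$ by transitions $t_1,\dots,t_m$. Then $\rho'$ has the form $\sigma_0t_1\sigma_1\cdots t_m\sigma_m$, where $\sigma_i$ leads from $x_i+v_i$ to $x_i+v_{i+1}$ for vectors $v_0,\dots,v_{m+1}\ge0$. Repeating each $\sigma_i$ exactly $n$ times gives a run from $x_0+nv_0$ to $x_m+nv_{m+1}$.

A *witness* for $x\in\mathcal R$ consists of an initial configuration, given by a component of the semilinear instance set and a coefficient vector, together with a run from it to $x$ and a run from it to a goal configuration. Compare witnesses by equality of components, by $\le$ on coefficients, and by $\unlhd$ on both runs. This is a decidable well-quasi-order. By the pumping just described, if a witness for $x$ is below a witness for $x+v$, then $v\ge0$ and $x+nv\in\mathcal R$ for all $n$. We call such a sequence $(x+nv)_n$ a *ray*.

**Proof:** [Theorem 3] Call $x$ *open* if $0<\hat h(x)<\infty$. Let $D(x)$ be the distance from $x$ to a configuration of smaller $\hat h$. By Lemma 5, if we lower one of $h^+$ and $\hat h$ a total of $\gamma+1$ times, stopping early at a goal, then we also lower the other. So the exit distance is bounded if and only if $D$ is bounded on the open members of $\mathcal R$. We run two searches in parallel.

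*The search for a bound.* For each $d$, the open configurations with $D(x)>d$ form a Presburger set. Test whether $\mathcal R$ meets it, and answer "bounded" if it does not. This search halts exactly when $D$ is bounded.

*The search for a counter-example.* Call a ray *stuck* if all but finitely many of its points are open, and no single transition sequence is applicable and lowers $\hat h$ at $x+nv$ for infinitely many $n$. There are finitely many sequences of each length, so $D$ is unbounded on a stuck ray.

Being stuck is decidable. The first condition is a Presburger sentence. For the second, let $\varphi(x,\delta)$ be the formula

$$x+\delta\ge0\ \wedge\ \hat h(x+\delta)<\hat h(x).$$

The set $\Delta$ of integer vectors $\delta$ such that $\varphi(x+nv,\delta)$ holds for infinitely many $n$ is Presburger-definable. Since $v\ge0$, a sequence applicable at one point of the ray is applicable at all later points. So the second condition fails exactly when some $x+nv$ can reach $x+nv+\delta$ with $\delta\in\Delta$. After adding an inert place that stores $n$, this is a reachability question between semilinear sets. The second search enumerates comparable pairs of witnesses, and answers "unbounded" when it finds a stuck ray.

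*One search halts.* Suppose there are open $x_1,x_2,\dots\in\mathcal R$ with $D(x_i)\ge i$. Eliminate the quantifiers from $\varphi$ and from the formula for "open". The atoms are then congruences and inequalities $f(x)+f'(\delta)\ge c$, with integer linear forms $f,f'$. Add the coordinates of $x$ to the finite list of forms $f$. Pass to a subsequence in which:

- the chosen witnesses are non-decreasing;
- the $x_i$ agree modulo all moduli that occur;
- each $f(x_i)$ is constant, strictly increasing, or strictly decreasing.

Put $x=x_1$ and $v=x_2-x_1$. Along this ray, the residues are those of the $x_i$. Each form has the same constant value, or the same infinite limit, as along the $x_i$. Therefore, for each fixed $\delta$, every atom has the same eventual truth value on the ray as on the sequence. The same holds for the applicability of a fixed transition sequence, which is a conjunction of lower bounds on coordinates.

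It follows that the ray is eventually open. A transition sequence lowering $\hat h$ at infinitely many of its points would lower $\hat h$ at all late $x_i$, contradicting $D(x_i)\to\infty$. So the ray is stuck.

*Growth.* If $v=0$ in this ray, then $x$ is an unrecognized dead end. Otherwise the instances along the ray have $\Theta(n)$ objects, and each non-constant form has absolute value at least $n-O(1)$. A sequence of length $\ell$ has an effect of size $O(\ell)$ and needs $O(\ell)$ tokens. So there is $\eta>0$ such that, for large $n$ and $\ell\le\eta n$, its applicability and all atoms already have their eventual truth values at $x+nv$. Hence $D(x+nv)>\eta n$. Among $\gamma+1$ successive descents of $h^+$ from there, one needs more than $\eta n/(\gamma+1)$ steps. $\square$

In monadic domains, long chains alone cannot make the exit distance unbounded.

**Corollary 1** *Given a domain as in Theorem 3 whose solvable instances have no dead ends and have cliff height at most a constant $J$. Then the domain has bounded exit distance.*

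**Proof:** Otherwise take a stuck ray $x_n=x+nv$. Let $\pi_m$ be a plan for $x_m$, ending in $y_m$. It leads from $x_{m+j}$ to $y_m+jv$. For $j\ge r$, the set $E_m=E(y_m+jv)$ does not depend on $j$. The objects in $y_m$ can take empty histories, so $\hat h(y_m+jv)=\hat h_{E_m}(jv)$.

Fix $m$ such that $E_{m+q}=E_m$ for infinitely many $q\ge1$. For each such $q$ and all large $j$,

$$\hat h(x_{m+q+j})\le\hat h(y_{m+q}+jv)=\hat h(y_m+jv)\le\hat h(x_{m+j})+\gamma+J|\pi_m| .$$

The first inequality holds because the ray is stuck. The last follows from Lemma 5 and the cliff height. So $\limsup_n\hat h(x_n)/n\le(\gamma+J|\pi_m|)/q$ for arbitrarily large $q$, and $\hat h(x_n)=o(n)$.

But $\hat h$ is at least the number of objects with an unachieved goal, divided by $r$. Hence $v$ contains no such object. Then $\pi_0$ is a plan for every $x_n$, and the ray is not stuck. $\square$

In particular, every such domain whose actions are at least invertible lies in the bottom row. Simple-Tsp is an example.

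### 5.3 Dead Ends

**Proposition 1** *Given a domain as in Theorem 3. Then its dead end class (undirected, harmless, recognized, or unrecognized) is computable.*

**Proof:** An action and a candidate inverse involve at most $2r$ objects. So the existence of a transition that no single action undoes depends only on the counts capped at $2r$. This is a Presburger condition.

Mutual reachability in a Petri net is effectively Presburger-definable (Leroux, 2022), so Presburger formulas can refer to the strongly connected component of a configuration. Each instance has finitely many configurations. A dead end therefore exists exactly when some $x\in\mathcal R$ has a component with no goal and no outgoing transition. An unrecognized dead end exists exactly when some $x\in\mathcal R$ with $\hat h(x)<\infty$ has a component with no goal, all of whose outgoing transitions lead to $\hat h=\infty$. In all three cases, we test whether $\mathcal R$ meets a Presburger set. $\square$

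## 6. Counter-Examples

### 6.1 Chains and Cliffs

**Proposition 2** *Given a graph containing a simple path on $n\ge4$ nodes. Then there is a solvable, recoverable task with that interaction graph and cliff height at most 1, whose initial state lies on a local minimum and has exit distance at least $n-3$.*

**Proof:** Let the path be $p_1,\dots,p_n$. For neighbors $p,p'$ on it, a move requires and deletes $p$, and adds $p'$. One further action adds $p_n$ without precondition. For each other edge $\{p,q\}$, include an action that requires $p$ and $q$ and adds $p$. Put $I=\{p_1,p_n\}$ and $G=\{p_1,p_2,p_n\}$.

The whole path can be filled from any state, so the task is solvable and recoverable. In the relaxation, the opposite move restores a deleted fact, so the cliff height is at most 1.

The states $I$ and $\{p_2,p_n\}$ have $h^+=1$, and all their other successors have $h^+=2$. They form a local minimum. Think of true facts as tokens. One of the two tokens that end on $p_1$ and $p_2$ must come from $p_n$, which takes at least $n-2$ moves. $\square$

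With Theorem 1, this gives an exact classification.

**Corollary 2** *Given a class $\mathcal G$ of graphs and a natural number $J\ge1$. The dead-end free tasks with cliff height at most $J$ and interaction graph in $\mathcal G$ have bounded exit distance if and only if the simple paths in $\mathcal G$ have bounded length.*

The cliff height cannot be dropped either. Let $I=\{p\}$ and $G=\{g_1,\dots,g_n\}$. One action replaces $p$ by $q$. For each $i$ there are three actions without deletes: from $p$ and $q$ add $g_i$; from $q$ add $f_i$; from $f_i$ add $g_i$. There are no dead ends, and the chain length is at most 8 by (†). We have $h^+(I)=n+1$, while the only successor has value $2n$. So $ed(I)\ge n$.

Nor can the causal graph replace the interaction graph in Theorem 1. Take facts $\alpha,\alpha',\beta,\beta'$, and $a_i,b_i$ for $1\le i\le n$. Actions exchange $\{\alpha,a_i\}$ with $\{\alpha'\}$, and $\{\beta,b_i\}$ with $\{\beta'\}$, in both directions. For $|i-j|\le1$, *switch* actions exchange $\alpha$ and $\beta$ under the precondition $a_i,b_j$. Put $I=\{\alpha,a_1,b_1\}$ and $G=\{a_n,b_n\}$.

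This task is solvable and undirected. Every causal arc touches one of four facts, so simple paths in the causal graph have at most 9 nodes. Between consecutive switches only one of the two positions changes, so $\min(i,j)$ grows by at most one. Plans thus have length $\Omega(n)$. Since $h^+(I)\le5$, some state has exit distance $\Omega(n)$.

### 6.2 The Size of the Bound

**Proposition 3** *No function $d(k,3)$ satisfying Theorem 1 is bounded by a primitive recursive function of $k$.*

**Proof:** Consider vector addition systems with a total of $m$ states and counters, whose transitions change at most one counter, by one. We ask for a run from $q_0$ to a different state $q_f$ without outgoing transitions, with all counters zero at both ends. This problem is not primitive recursive (Czerwiński & Orlikowski, 2021; Leroux, 2021). So the length of a shortest such run has no primitive recursive bound in $m$.

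Given a system with such a run, use one fact per control state. Give each counter enough slots for a shortest run, each with facts *empty* and *full*. A transition updates the control state and, if it changes a counter, fills or empties one slot.

Initially, $q_f$ and a fact *fresh* hold, and all slots are empty. A start action requires *fresh*, deletes *fresh* and $q_f$, and adds *started* and $q_0$. The goal is *started*, $q_f$, and all slots empty. Then $h^+(I)=1$, and $ed(I)$ is at least the length of a shortest run.

Finally, add facts $t,t'$, with only $t$ true initially, and two actions exchanging them. For every fact, add an action that requires both $t$ and $t'$ and achieves that fact. These last actions are never applicable. In the relaxation, however, they let three actions restore the at most two facts deleted by any step. So the cliff height is at most 3. By (†), the chain length is at most $3m+14$. $\square$

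### 6.3 Binary Predicates

**Proposition 4** *Bounded exit distance is undecidable for STRIPS domains that are monadic except for one static binary predicate, even with just one instance for each $n$, in which that predicate forms a path on $n$ objects.*

**Proof:** Take a deterministic Turing machine with a one-way tape that, on empty input, either halts or visits infinitely many cells. Halting is undecidable for such machines, since any machine can be made to keep a step counter. Instance $n$ has $n$ cells, linked by the binary predicate. Unary predicates encode the symbols, the head with its state, and the last cell.

Initially *fresh* and *done* hold. A start action requires *fresh* and replaces these two facts by *started* and *running*. The machine's transitions require *running*. When the machine has halted, or its head is on the last cell, a stop action replaces *running* by *done*. The goal is *started* and *done*.

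Every instance is solvable and has $h^+(I)=1$. If the machine halts after $t$ steps, every reachable state is within $t+2$ steps of the goal. Otherwise, instance $n$ has $ed(I)\ge n-1$. $\square$

## 7. Discussion

Constant exit distance does not require relaxed plans to resemble real plans. When chains are short and cliffs are low, some bounded part of a solvable task can be finished at less cost to the relaxed plan than it saves. In monadic domains with Presburger-definable instances, the existence of a constant bound can be settled by an algorithm, once for the whole domain.

These results are qualitative. They do not reproduce Hoffmann's small constants, and they say nothing about the absence of local minima. Enforced hill-climbing does not need to know the bound, but Proposition 3 shows that it can be enormous. The decision procedure relies on Petri net reachability, and we do not claim that it is practical.

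Three questions seem most worth pursuing. The first is whether Theorem 2 admits an elementary bound. The second is whether the remaining line of the taxonomy, which bounds the exit distance from local minima alone, is decidable in monadic domains. The third is which approximations of $h^+$ inherit our bounds. We make no claim about the one used in FF.

## Appendix A. The Benchmarks

We use the domain descriptions of Hoffmann (2005, Appendix B), with static facts compiled away. Simple-Tsp is covered by Corollary 1. The seven domains below are covered by Theorem 2. Their actions have bounded size, and they have at most three levels.

The numbers in the middle column bound the chain length, by (†). Those in the right column bound the number of actions in condition (b). For Zenotravel we assume at least two cities and at most $f$ fuel levels.

| Domain | Modules of kind (a) | Modules of kind (b) |
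|---|---|---|
| Logistics | | each vehicle (1); each package (6) |
| Gripper | robot (2); balls and hands (14) | |
| Ferry | cars and *empty-ferry* (7) | ferry position (1) |
| Miconic-STRIPS | each passenger (2) | lift (1) |
| Movie | every module (2) | |
| Satellite | each satellite's power and calibration facts (5); each image (1) | each satellite's direction (1) |
| Zenotravel | | each aircraft ($2f$); each person (2) |

It remains to check recoverability.

- Logistics, Gripper, and Ferry are undirected (Hoffmann, 2005, Theorem 1).
- In Miconic-STRIPS, moves are invertible and boarding deletes nothing. After a departure, the lift can go to the passenger's origin, board the passenger again, and return.
- In Movie, resetting the counter restores the only fact that is ever deleted.
- In Satellite, turning and switching can be undone. A lost calibration can be redone, because an instrument that was calibrated has a calibration target.
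- In Zenotravel, boarding and debarking undo each other. With at least two fuel levels, an aircraft can reach any city with an empty tank and then refuel to any level. With one level, it can neither fly nor refuel.

## References

Aschenbrenner, M., & Hemmecke, R. (2007). Finiteness theorems in stochastic integer programming. *Foundations of Computational Mathematics, 7*.

Bäckström, C., Jonsson, P., & Ordyniak, S. (2018). Novel structural parameters for acyclic planning using tree embeddings. In *Proc. IJCAI*.

Bonet, B., & Geffner, H. (2001). Planning as heuristic search. *Artificial Intelligence, 129*.

Chen, H., & Giménez, O. (2007). Act local, think global: Width notions for tractable planning. In *Proc. ICAPS*.

Chen, H., & Giménez, O. (2010). Causal graphs and structurally restricted planning. *Journal of Computer and System Sciences, 76*.

Czerwiński, W., & Orlikowski, Ł. (2021). Reachability in vector addition systems is Ackermann-complete. In *Proc. FOCS*. arXiv:2104.13866.

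Ding, G. (1992). Subgraphs and well-quasi-ordering. *Journal of Graph Theory, 16*.

German, S. M., & Sistla, A. P. (1992). Reasoning about systems with many processes. *Journal of the ACM, 39*.

Ginsburg, S., & Spanier, E. H. (1966). Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics, 16*.

Higman, G. (1952). Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society (3), 2*.

Hoffmann, J. (2005). Where "ignoring delete lists" works: Local search topology in planning benchmarks. *Journal of Artificial Intelligence Research, 24*. arXiv:1109.5713.

Hoffmann, J. (2011). Analyzing search topology without running any search: On the connection between causal graphs and $h^+$. *Journal of Artificial Intelligence Research, 41*. arXiv:1401.3890.

Hoffmann, J., & Nebel, B. (2001). The FF planning system: Fast plan generation through heuristic search. *Journal of Artificial Intelligence Research, 14*.

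Jančar, P. (1990). Decidability of a temporal logic problem for Petri nets. *Theoretical Computer Science, 74*.

Leroux, J. (2011). Vector addition system reachability problem: A short self-contained proof. In *Proc. POPL*.

Leroux, J. (2021). The reachability problem for Petri nets is not primitive recursive. In *Proc. FOCS*.

Leroux, J. (2022). Compiling Petri net mutual reachability in Presburger. arXiv preprint.

Mayr, E. W. (1984). An algorithm for the general Petri net reachability problem. *SIAM Journal on Computing, 13*.

Nešetřil, J., & Ossona de Mendez, P. (2012). *Sparsity: Graphs, Structures, and Algorithms*. Springer.

Pommerening, F., Röger, G., Helmert, M., & Bonet, B. (2014). LP-based heuristics for cost-optimal planning. In *Proc. ICAPS*.

Wrochna, M. (2018). Reconfiguration in bounded bandwidth and tree-depth. *Journal of Computer and System Sciences, 93*. arXiv:1405.0847.
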